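# How Far Can Neighborhoods Be Coordinated? The Optimal Trade-Off Between Measured Variables and Sample Size in Local Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal discovery seeks to orient the edges at a few target nodes without measuring an entire network. The v-structure that determines an orientation can lie far from the target, however, and dependence fades with distance. This paper determines how many variables must be measured to overcome that distance with $n$ observations. We consider stable Gaussian models on an arbitrary directed acyclic graph (DAG) of bounded degree, under a faithfulness condition that allows dependence to decay. For a target set $T$, the answer is $\Theta(|T|+|R_T|/\log n)$, where $R_T$ is an explicit set of nodes linking the targets to the nearest v-structures among their ancestors. The upper bound is attained by an algorithm that relays orientations between separated neighborhoods. The lower bound holds graph by graph, for every choice of variables and every procedure that is valid under the same condition. We prove that the condition holds with high probability for random edge weights, whatever the size of the network. For polytrees we remove the condition and find the sharp constant.

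## I. Introduction

Researchers who study large systems are often interested in the causal effects of only a few variables. The parents of a target form an adjustment set, so it is enough to find the neighbors of each target and orient the edges that join them to it [2]. The first task concerns only the neighborhood of the target. The second does not. In the graph

$$a\to v_L\leftarrow b,\qquad v_L\to v_{L-1}\to\cdots\to v_1\to t,$$

the edge $v_1\to t$ is identifiable only because of a v-structure $L$ steps away.

Smith and Zhou [1] proposed to measure several neighborhoods, treat the nodes between them as latent, and pass orientations from one neighborhood to another. Their proposal raises a statistical question. Dependence between distant neighborhoods is exponentially weak, and in a finite sample it looks like independence. How far can an orientation be passed, and how many variables must be measured to obtain the orientations that a global method would find?

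We show that an orientation can cross an unmeasured gap of order $\log n$ and no more, and that it can cross many such gaps in succession. Thus $k$ measured variables can bridge a distance $L$ when $k\log n$ is at least of order $L$, and only then. This law holds in every DAG of bounded degree.

### A. Relevant Work

Sequential local algorithms grow a connected region around the target and apply orientation rules [3] until its edges are resolved [4]–[6]. In the example above they use every node of the path. Gupta, Childers and Lipton [7] instead connect the target directly to a remote collider. Their *eager collider check* rests on the logic of minimal independences of Claassen and Heskes [8]. These two papers are the closest to ours, and the exact versions of our three inference rules come from them. Their correctness theorems assume a conditional independence (CI) oracle, as do recent bounds on the number of CI tests [9]. Our lower bound shows that a single direct connection needs $e^{\Omega(L)}$ observations.

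The high-dimensional consistency theorems in [1] and [10] require every nonzero partial correlation under consideration to exceed a negative power of $n$. Such strong faithfulness is restrictive [11]. In a stable model it forces dependent measured nodes to lie within distance $O(\log n)$ of one another, which excludes distant coordination. Decay of dependence is used in [12] and [13] to reduce conditioning sets in global learning. Assembling long-range structure from reliable short-range estimates is a familiar idea in phylogenetics [14], [15]. Our treatment of random weights borrows the fractional moment technique of Aizenman and Molchanov [16].

To our knowledge, no earlier work determines the number of measured variables needed for orientation at a given sample size.

### B. Contribution

We prove the following results.

- A relay algorithm, with error control that remains valid when weak long-range dependence is mistaken for independence.
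- Matching upper and lower bounds of order $|T|+|R_T|/\log n$ on the number of measured variables, for every bounded-degree DAG and every set of orientable targets.
- A guarantee, independent of the network size, that our faithfulness condition holds for random weights.
- The sharp constant for polytrees, with no faithfulness assumption.

We study the size of the *best* set of variables, in the spirit of the verification number for interventions [17]. That set depends on the graph. The algorithm does not use the graph, and its error control does not depend on choosing the set well.

Section II introduces the model and the set $R_T$. Section III presents the algorithm and the theorems, and Section IV concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $G$ be a DAG on $V$. We write $pa(v)$ for the parents of $v$, $an(v)$ for its ancestors including $v$, and $G[U]$ for the subgraph induced on $U$. An edge is *compelled* if every Markov equivalent DAG contains it. A node is *orientable* if some edge into it is compelled.

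A *model* is a linear structural equation model $X=\mathbf BX+\varepsilon$ on a DAG, with independent centered Gaussian errors of positive variance. Its covariance matrix is $\Sigma$, and $\rho_{ab\mid S}$ denotes a partial correlation. We use three standard facts.

- **(F1)** Nodes $a,b\notin S$ are d-connected given $S$ if and only if some walk joins them on which all colliders are in $S$ and all non-colliders are outside $S$ [18]. Equivalently, a path avoiding $S$ joins them in the moral graph of $G[an(\{a,b\}\cup S)]$ [19].
- **(F2)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [20]. They then generate the same Gaussian laws. A DAG without v-structures has an equivalent DAG in which any prescribed node has no parents [19].
- **(F3)** The minor $\det\Sigma_{aS,bS}$ vanishes for all parameter values if and only if $S$ d-separates $a$ and $b$ [21].

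**Assumption 1.** The maximum degree of $G$ is at most $d$, and the error variances lie in $[1/K,K]$. For some $\gamma\in(0,1)$, the entrywise absolute value of $\mathbf B$ satisfies $\||\mathbf B|^l\|\le K\gamma^l$ in spectral norm for all $l\ge0$.

The last condition holds, for example, if all weights are at most $\gamma/d$ in absolute value.

### A. Routes

A parent $z$ of $x$ is *dominant* if every other parent of $x$ is a parent of $z$. A node has at most one dominant parent. The *route* of $t$ is the sequence $t=x_0,x_1,\ldots,x_m$ in which $x_{i+1}$ is the dominant parent of $x_i$, and $x_m$ has none. Put

$$P_i=pa(x_i),\qquad A_i=\{x_0,\ldots,x_i\},$$

and let $i^*$ be the largest index with $P_{i^*}\subseteq P_0$.

**Lemma 1.** *Let $0\le h\le i\le m$.*

*(a) $P_i$ is the set of nodes outside $A_i$ with a child in $A_i$, and no edge leads from $A_i$ to $an(t)\setminus A_i$. An edge $x_i\to x_h$ has $i-h\le d$, and an edge from $P_i$ to $x_h$ has $i-h<d$.*

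*(b) $G[A_i]$ has no v-structure.*

*(c) If $u\to t$ is compelled, then $u\in P_{i^*}$.*

*(d) Let $t$ be orientable, and let $L$ be the length of a shortest directed path from the collider of a v-structure to $t$. Then the last node of $P_m$ in a topological order is non-adjacent to another node of $P_m$, and $L\le m<d(L+1)$.*

For a set $T$ of orientable nodes, let $R_T$ be the union of their routes. For one target, $|R_T|$ has order $1+L$. Two routes that meet coincide from then on, and their common part is counted once.

### B. Metric Faithfulness

The *panel* $W\subseteq V$ is the set of measured nodes. A *query* is a triple $(a,b\mid S)$ with distinct $a,b\in W$, $S\subseteq W\setminus\{a,b\}$ and $|S|\le d+1$. There are at most $|W|^{d+3}$ queries. The *connection size* of a query is

$$D(a,b\mid S)=\min\{|U|: a,b\in U\text{ are d-connected given }S\cap U\text{ in }G[U]\}.$$

It is infinite exactly when $S$ d-separates $a$ and $b$. By (F2), equivalent DAGs have equivalent induced subgraphs, and hence the same connection sizes.

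Fix $\kappa\ge1$ and put $\theta=1/(10(d+2)\kappa^2)$. At sample size $n$, a model is *metrically faithful on $W$ with tolerance $\zeta$* if every query, with connection size $D$, satisfies

$$n^{-\theta/2}e^{-\kappa D}-\zeta\ \le\ |\rho_{ab\mid S}|\ \le\ n^{\theta/2}e^{-D/\kappa}+\zeta. \tag{1}$$

Condition (1) says that $\log(1/|\rho|)$ is comparable to $D$. It allows arbitrarily weak dependence between distant nodes. Section III-C shows that it is typical.

Below, $c$, $C$ and $n_0$ are positive constants depending only on $d,K,\gamma,\kappa$. Their values may change between occurrences, and we always take $n\ge n_0$.

## III. Relay Algorithm

A *procedure* receives $n$ independent observations of $X_W$ and outputs declarations $t\nrightarrow u$ about nodes of $W$. Such a declaration asserts that the DAG has no edge $t\to u$. If $u$ is a neighbor of $t$, it orients their edge as $u\to t$.

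A procedure is *$\delta$-valid* if the probability of any false declaration is at most $\delta$ under every model that is metrically faithful on $W$ with tolerance $1/n$. These models may have arbitrary unmeasured nodes. A procedure *succeeds* on $T$ if it declares $t\nrightarrow u$ for every compelled edge $u\to t$ with $t\in T$. To orient the compelled edges out of the targets as well, one adds their orientable children to $T$.

### A. Algorithm Details

**Algorithm 1: Relay orientation**

1. Compute the sample partial correlation $\hat\rho$ of each query. Call the query *weak* if $|\hat\rho|\le n^{-1/4}$, and *strong* if $|\hat\rho|\ge n^{-\theta}$.
2. Call $S$, with $1\le|S|\le d$, a *cut* for $\{a,y\}$ if $(a,y\mid S)$ is weak and $(a,y\mid S')$ is strong for every $S'\subsetneq S$.
3. *Collider rule.* Start with $\mathcal N=\emptyset$. Whenever $(a,b\mid S)$ is weak and $(a,b\mid S\cup\{x\})$ is strong, add $(x,w)$ to $\mathcal N$ for every $w\in\{a,b\}\cup S$.
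4. *Relay rule.* If $(z,a)\in\mathcal N$ and $z$ belongs to a cut for $\{a,y\}$, add $(y,z)$ to $\mathcal N$. Repeat until nothing changes.
5. *Output rule.* For each $(y,a)\in\mathcal N$, declare $y\nrightarrow a$. Also declare $y\nrightarrow z$ for every $z$ in a cut for $\{a,y\}$.

Queries between the two thresholds are left undecided. A weak query need not be an independence, so the collider rule excludes only short directed paths. The relay rule turns this limited conclusion into an exact one: $z$ is an ancestor of $y$, so no path of any length leads from $y$ to $z$. For this reason nothing is lost from one relay to the next.

### B. Theoretical Analysis

Put $\delta_n=C|W|^{d+3}e^{-c\sqrt n}$.

**Theorem 2 (validity).** *For every panel $W$, Algorithm 1 is $\delta_n$-valid.*

Now let $T$ be a nonempty set of orientable nodes of $G$, and define

$$k_n=|T|+\frac{|R_T|}{\log n}.$$

**Theorem 3 (upper bound).** *Let $G$ have maximum degree at most $d$. There is a panel $W$, not depending on the weights or error variances, with $|W|\le Ck_n$ and the following property. Under every model on $G$ that is metrically faithful on $W$ with tolerance $1/n$, Algorithm 1 succeeds on $T$ with probability at least $1-\delta_n$.*

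**Theorem 4 (lower bound).** *Let $W$ be any panel with $|W|<ck_n$. Consider any model on $G$ that satisfies Assumption 1 and is metrically faithful on $W$ with tolerance $0$. Under this model, every $\delta$-valid procedure succeeds on $T$ with probability at most $\delta+1/n$.*

**Remark 1.** Theorem 4 is not restricted to procedures based on CI tests. The panel may contain common effects of distant parts of a route, and the procedure may be told that the truth is one of two specified models. For one target, the theorem says that $k$ measured variables require $\log n\ge cL/k$.

### C. Random Edge Weights

**Theorem 5.** *Fix $G$ and the error variances. Let the edge weights be independent with densities bounded by $K$, and let Assumption 1 hold almost surely. There is $\kappa_0=\kappa_0(d,K,\gamma)$ such that, for $\kappa\ge\kappa_0$ and every panel $W$, the model is metrically faithful on $W$ with tolerance $0$ with probability at least $1-|W|^{d+3}n^{-\theta/8}$.*

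The number of nodes of $G$ does not appear. Theorems 2–5 and a union bound give the following.

**Corollary 6.** *In the setting of Theorem 5, let $0<\delta<1/5$ and $n\ge(k_n/\delta)^C$. Take the probability of success over both the weights and the data.*

*(a) On some panel of size at most $Ck_n$, Algorithm 1 is $\delta$-valid and succeeds with probability at least $1-2\delta$.*

*(b) On every panel of size less than $ck_n$, every $\delta$-valid procedure succeeds with probability at most $3\delta$.*

### D. The Sharp Constant for Polytrees

A *polytree* is a DAG whose skeleton is a forest. Give an edge whose endpoints have correlation $\rho$ the *length* $\log(1/\rho^2)$. Let $a\to v_L\leftarrow b$ be the v-structure nearest to $t$ among its ancestors, with path $v_L\to\cdots\to v_1\to v_0=t$. Let $\Lambda$ be the total length of this path. Suppose these $L+2$ edges have lengths in a fixed interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. The rest of the polytree is arbitrary.

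Fix $\delta\in(0,1/2)$. Let $k^*$ be the least size of a panel on which some procedure declares $t\nrightarrow v_1$

- with probability at least $1-\delta$ under the given model, and
- with probability at most $\delta$ under every polytree model on $V$ that contains $t\to v_1$.

**Theorem 7.** *If $n,L\to\infty$ with $\log n=o(L)$ and $\log\log L=o(\log n)$, then*

$$k^*=(2+o(1))\,\frac{\Lambda}{\log n}.$$

The factor 2 arises because a measured node can be shown not to be a collider only by detecting dependence across both gaps next to it.

## IV. Conclusion

Coordination between neighborhoods has a range of order $\log n$. Placing neighborhoods at this spacing along the routes recovers every compelled edge into the targets. No other choice of variables or valid procedure improves on the resulting panel size by more than a constant factor.

Our constants for general DAGs are conservative, and we have not evaluated the algorithm empirically. Further questions include choosing the thresholds from data, finding a good panel when little is known about the graph, and treating systems in which some nodes on a route cannot be measured.

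## Appendix: Proofs of Theoretical Results

### Proof of Lemma 1

(a) Dominance gives $P_l\subseteq P_{l+1}\cup\{x_{l+1}\}$. Hence a node of $P_h\setminus A_i$ belongs to all of $P_h,\ldots,P_i$, and it has at least $i-h+1$ children. Likewise, if $x_i\in P_h$, then $x_i$ belongs to $P_h,\ldots,P_{i-1}$. This proves the description of $P_i$ and both index bounds. Every node of $an(t)\setminus A_i$ is an ancestor of $P_i$, and so of all of $A_i$. It therefore has no parent in $A_i$.

(b) If $x_l,x_{l'}\in P_h$ with $l<l'$, then $x_{l'}\in P_l$. So the two nodes are adjacent.

(c) Every node of $A_{i^*}$ has exactly $P_{i^*}$ as its set of parents outside $A_{i^*}$. By (b) and (F2), reorient $G[A_{i^*}]$ without v-structures so that $t$ has no parent in it. No cycle arises, because no directed path leads from $A_{i^*}$ to $P_{i^*}$. Before and after the change, a v-structure with collider in $A_{i^*}$ has both parents in $P_{i^*}$. The new DAG is therefore equivalent to $G$, and in it the parent set of $t$ is $P_{i^*}$.

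(d) By (c), $P_m\ne\emptyset$. Its last node is not dominant, so it is non-adjacent to another node of $P_m$. Thus $x_m$ is the collider of a v-structure, and $L\le m$.

Two non-adjacent nodes of $P_i$ never become dominant, so they remain in $P_m$, which forces $i>m-d$. A directed path from outside $A_m$ also enters $A_m$ at an index above $m-d$. Each edge within $A_m$ lowers the index by at most $d$. Hence $dL>m-d$. ∎

### Proof of Theorem 2

A Gaussian sample partial correlation is distributed as an ordinary sample correlation based on $|S|$ fewer observations (see [10]). Bernstein's inequality for the three standardized sample moments gives

$$P(|\hat\rho-\rho|>\epsilon)\le Ce^{-cn\epsilon^2},\qquad 0<\epsilon<1, \tag{2}$$

uniformly over models. So with probability at least $1-\delta_n$, every query has $|\hat\rho-\rho|\le n^{-1/4}/2$. Call this event $\mathcal E$. On $\mathcal E$, inequality (1) holds for $\hat\rho$ with $\zeta=n^{-1/4}$.

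Put $r=2\kappa\theta\log n$ and $\ell=\theta\log n/(4\kappa)$. Note that $(d+2)r=\log n/(5\kappa)$ and $\theta\le1/30$. Once $n^{\theta/4}\ge2$, we have $r\ge1$, and taking logarithms in (1) gives

$$\text{strong}\ \Rightarrow\ D\le r,\qquad\qquad \text{weak}\ \Rightarrow\ D>(d+2)r, \tag{3}$$

$$D\le\ell\ \Rightarrow\ \text{strong},\qquad\qquad D=\infty\ \Rightarrow\ \text{weak}. \tag{4}$$

We work on $\mathcal E$.

*Claim 1. Every node of a cut $S$ for $\{a,y\}$ has a directed path of at most $dr$ edges to $a$ or $y$.*

Let $S_l$ be the set of nodes of $S$ that have such a path of at most $lr$ edges, so $S_0=\emptyset$. Suppose $S_l\ne S$. By (3), some walk on at most $r$ distinct nodes connects $a$ and $y$ given $S_l$. Since $D(a,y\mid S)>r$, this walk does not connect them given $S$. It therefore has a non-collider $z\in S\setminus S_l$.

Follow the arrows of the walk out of $z$. In fewer than $r$ steps we reach $a$, $y$, or a collider, which lies in $S_l$. Hence $z\in S_{l+1}$. The sets grow strictly until they equal $S$, so $S_d=S$.

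*Claim 2. If $(x,w)\in\mathcal N$, there is no directed path of at most $(d+1)r$ edges from $x$ to $w$.*

Suppose the pair comes from the collider rule and such a path exists. Choose $U$ with $|U|\le r$ in which $a$ and $b$ are d-connected given $S\cup\{x\}$. Then $x\in U$, because $D(a,b\mid S)>r$. Add the nodes of the path to $U$.

In the resulting induced subgraph, $x$ is an ancestor of $\{a,b\}\cup S$. Removing $x$ from the conditioning set leaves the moral graph in (F1) unchanged, so $a$ and $b$ remain d-connected. Thus $D(a,b\mid S)\le(d+2)r$, contrary to (3).

For the relay rule, assume the claim for $(z,a)$. By Claim 1, $z$ is then an ancestor of $y$. So no directed path leads from $y$ to $z$, and Claim 2 follows by induction.

Finally, let $(y,a)\in\mathcal N$. Claim 2 excludes the edge $y\to a$. Suppose $y\to z$ for some $z$ in a cut for $\{a,y\}$. Then $z\notin an(y)$, so Claim 1 gives a directed path from $y$ to $a$ with at most $dr+1$ edges. This contradicts Claim 2. All declarations are therefore true on $\mathcal E$. ∎

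### Proof of Theorem 3

We first describe the separators along a route.

**Lemma 8.** *(a) Let $h\le i<j\le m$ and $a\in P_j\setminus P_i$. Then $P_i$ d-separates $x_h$ and $a$. If $S\subseteq P_i$ does not, then $D(x_h,a\mid S)\le j-h+d+1$.*

*(b) If $j>i^*$ and $a\in P_j\setminus P_0$, then $P_{i^*}$ is an inclusion-minimal d-separator of $t$ and $a$.*

*Proof.* (a) All the nodes involved lie in $an(x_h)$, so consider the moral graph of this set. By Lemma 1(a), a moral edge at a node of $A_i$ lies within $\{x_l\}\cup P_l$ for some $h\le l\le i$. Hence $P_i$ separates $\{x_h,\ldots,x_i\}$ from the remaining nodes, which include $a$.

The same holds with $j$ in place of $i$, and $P_j$ is a clique of the moral graph. A shortest path from $x_h$ to $a$ that avoids $S$ therefore stays in $U=\{x_h,\ldots,x_j\}\cup P_j$. Its edges are moral edges of $G[U]$, and every node of $U$ is an ancestor of $x_h$ in $G[U]$. By (F1), $D(x_h,a\mid S)\le|U|$.

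(b) Separation follows from (a). For $i^*<l\le j$, choose $w_l\in P_l\setminus P_0$, with $w_j=a$. For $u\in P_{i^*}$, consider the sequence

$$t,\ u,\ w_{i^*+1},\ldots,w_j.$$

Consecutive terms are equal or morally adjacent, because $u\in P_0$ and $P_l\cup P_{l+1}\subseteq P_{l+1}\cup\{x_{l+1}\}$. The sequence meets $P_{i^*}$ only in $u$. So every separating subset of $P_{i^*}$ contains $u$. ∎

*The panel.* Put $g=\lfloor\ell/8\rfloor$, and take $n_0$ so large that $g\ge2d$. The *height* of a route node $x_i$ is $m-i$. It does not depend on the target whose route is used.

Choose $d$ cyclically consecutive residues modulo $g$, and call a node of $R_T$ a *station* if its height has one of them. By averaging, some choice gives at most $d|R_T|/g$ stations.

Let $W$ contain the parents of all stations. For each target $t$, add $t$, $P_0$, $P_m$ and $pa(z)$, where $z$ is the last node of $P_m$. Then

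$$|W|\le(3d+1)|T|+d^2|R_T|/g\le Ck_n .$$

Work on $\mathcal E$ and fix $t\in T$. By (4) and Lemma 8(a), whenever $j-h\le4g$, every nonempty minimal separator of $x_h$ and $a$ inside $P_i$ is a cut, provided the nodes involved are measured.

*Step 1: the collider.* We claim that $(x_h,w)\in\mathcal N$ for every $w\in P_m$, whenever $x_h\in W$ and $m-h\le4g$.

Let $z'\in P_m\setminus\{z\}$ be non-adjacent to $z$. Such a node exists by Lemma 1(d). It is not a descendant of $z$, so $(z,z'\mid pa(z))$ is weak. Given $pa(z)\cup\{x_h\}$, the two nodes are d-connected within $\{z,z',x_m,\ldots,x_h\}$, so that query is strong. Every node of $P_m$ is $z$, a parent of $z$, or such a $z'$. The collider rule proves the claim.

*Step 2: short routes.* Suppose $m\le4g$, so that Step 1 applies to $x_0=t$. If $i^*=m$, the output rule declares $t\nrightarrow u$ for every $u\in P_{i^*}$. Otherwise, take $a\in P_m\setminus P_0$. By Lemma 8(b), $P_{i^*}$ is a cut for $\{a,t\}$, and the same declarations follow. By Lemma 1(c), they cover all compelled edges into $t$.

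*Step 3: long routes.* Suppose $m>4g$. Let $v_q\to\cdots\to v_0=t$ be a shortest directed path from $P_m$ to $t$. Write $v_j=x_{i(j)}$ for $j<q$, and put $i(q)=m+1$. By Lemma 1(a), $0<i(j+1)-i(j)\le d$.

Any $g+d-1$ consecutive route nodes include $d$ consecutive stations, and one of these lies on the path. List the set

$$\{0,q\}\cup\{j:2\le j<q,\ v_{j-1}\text{ is a station}\}$$

as $0=j_0<j_1<\cdots<j_s=q$. It follows that $i(j_{l+1})-i(j_l)\le g+2d\le2g$. In particular, $s\ge2$ and $j_1\ge2$. Put $y_l=v_{j_l}$. All these nodes are measured, and Step 1 gives $(y_{s-1},y_s)\in\mathcal N$.

For $0<l<s$, the set $pa(v_{j_l-1})$ is measured. It meets the shortest path only in $y_l$. By Lemma 8(a), it separates $y_{l-1}$ from $y_{l+1}$. A minimal separating subset must block the directed path between these nodes, so it contains $y_l$. The route indices involved differ by at most $4g$, so this subset is a cut. The relay rule therefore turns $(y_l,y_{l+1})\in\mathcal N$ into $(y_{l-1},y_l)\in\mathcal N$. By downward induction, $(t,y_1)\in\mathcal N$.

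The shortest path enters $A_{i^*}$ from a node of $P_{i^*}\subseteq P_0$, so its only node in $A_{i^*}$ is $t$. Hence $y_1\in P_j\setminus P_0$ for $j=i(j_1-1)$, and $i^*<j\le2g$. By Lemma 8(b), $P_{i^*}$ is a cut for $\{y_1,t\}$. The output rule and Lemma 1(c) complete the proof. ∎

### Proof of Theorem 4

Let $h=\lceil C_1\log n\rceil$ for a sufficiently large constant $C_1$, and put $\ell'=d(h+2)$. A *stretch* is a set $\Gamma=\{x_{i+1},\ldots,x_j\}$ on the route of a target, with $i\ge0$ and $j-i=\ell'$.

Routes coincide once they meet, so $R_T$ is a disjoint union of at most $|T|$ initial segments of routes. It therefore contains at least $|R_T|/\ell'-|T|$ disjoint stretches. Success requires $T\subseteq W$. If $W$ also meets every stretch, then $3|W|\ge|T|+|R_T|/\ell'$, which is impossible for small $c$. We may thus fix a target $t$ and a stretch $\Gamma$ on its route with $\Gamma\cap W=\emptyset$.

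*Step 1: splitting the stretch.* By Lemma 1(a), edges enter $\Gamma$ only from $P_j$. They leave it only for $A_i$ or for $V\setminus an(t)$. No edge goes from $P_j$ to $A_i$. Construct a model on a DAG $\tilde G$ as follows.

1. Add a copy $\Gamma'$ of $\Gamma$, with the same internal edges.
2. Redirect each edge from $P_j$ into $\Gamma$ to the corresponding node of $\Gamma'$.
3. For each edge from $\Gamma$ to $V\setminus an(t)$, add the corresponding edge from $\Gamma'$.

All edges inherit their weights. For now, give the nodes of $\Gamma'$ zero error variance. Quantities in this model carry a tilde.

*Step 2: the measured law barely changes.* Put $M=(I-\mathbf B)^{-1}$. Its entries are sums of weights of directed paths, and $X_W=M_W\varepsilon$, where $M_W$ consists of the rows indexed by $W$.

Identify each copy with its original. This gives a weight-preserving bijection between the directed paths of $\tilde G$ from $V$ to $W$ and those directed paths of $G$ to $W$ that do not pass from $P_j$ through $\Gamma$ into $A_i$. Hence $\tilde X_W=(M_W-\Delta)\varepsilon$, where $\Delta$ collects the omitted paths.

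By Lemma 1(a), each omitted path has at least $h$ edges. Therefore

$$\|\Delta\|\le\sum_{l\ge h}\||\mathbf B|^l\|\le C\gamma^h .$$

Splitting each omitted path at the edge by which it enters $\Gamma$ shows that $\Delta$ has rank at most $|P_j|\le d$. Since $\|M\|\le C$, the Frobenius norm satisfies

$$\|\Sigma_W-\tilde\Sigma_W\|_F\le C\gamma^h. \tag{5}$$

Now give $\Gamma'$ positive error variances so small that (5) holds with a larger constant.

Assumption 1 places the eigenvalues of $\Sigma$ in $[c,C]$. Thus the partial correlation of every query changes by at most $C\gamma^h$, and the Kullback–Leibler divergence between the two laws of $X_W$ is at most $C\gamma^{2h}$. For large $C_1$, we obtain $|\rho-\tilde\rho|\le n^{-2}$ for every query. By Pinsker's inequality, the two laws of the sample are then within $1/n$ in total variation.

*Step 3: the new model is metrically faithful.* Identifying copies with originals maps connecting walks to connecting walks, because no query contains a node of $\Gamma$. Hence $D\le\tilde D$.

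Conversely, let $U$ attain $D$, and suppose $D\le h$. Consider the connected components of $G[U\cap\Gamma]$. The route indices within one component differ by at most $d(h-1)$. A component with a parent in $P_j$ contains an index above $j-d$. A component with a child in $A_i$ contains an index at most $i+d$. So no component is of both kinds.

Replace the components of the first kind by their copies. This embeds $G[U]$ in $\tilde G$ and fixes its measured nodes. Thus $\tilde D=D$ whenever $D\le h$.

We now check (1) for the new model with tolerance $1/n$. The lower inequality follows from $D\le\tilde D$ and Step 2. The upper inequality follows in the same way when $D\le h$. When $D>h$ and $C_1$ is large,

$$|\tilde\rho|\le n^{\theta/2}e^{-h/\kappa}+n^{-2}\le1/n .$$

*Step 4: reversing the edges at $t$.* In $\tilde G$, the set $A_j$ has no outside parents and contains all parents of $t$. By Lemma 1(b) and (F2), we can reorient it so that $t$ has no parents, obtaining an equivalent DAG. This DAG carries a model with the same law and the same connection sizes. That model is metrically faithful on $W$ with tolerance $1/n$, and it contains $t\to u$ for every $u\in pa_G(t)$.

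Under that model, an output that would be a success for $G$ contains a false declaration, so it has probability at most $\delta$. By Step 2, its probability under the original model is at most $\delta+1/n$. ∎

### Proof of Theorem 5

Rescale the variables so that all error variances equal one. This preserves partial correlations, and it changes $K$ by a bounded factor. Fix a query with $D<\infty$; when $D=\infty$, (1) is immediate. Put $f=\det\Sigma_{aS,bS}$, so that

$$|\rho_{ab\mid S}|=\frac{|f|}{\sqrt{\det\Sigma_{aS,aS}\,\det\Sigma_{bS,bS}}}.$$

A principal minor of $\Sigma$ is a product of conditional variances taken in topological order, so it is at least one. The two minors above are at most $C$. Hence $|f|/C\le|\rho_{ab\mid S}|\le|f|$.

We have $\Sigma=MM^\top$ with $M=(I-\mathbf B)^{-1}$, so $f$ is a polynomial in the weights with integer coefficients. By acyclicity, $M$ depends on any single weight through a rank-one term that is linear in that weight. Each minor of $M$ is therefore affine in each weight. By the Cauchy–Binet formula, $f$ has degree at most two in each weight.

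*Upper inequality.* Take a monomial of $f$ of total degree $e$, and keep only the edges that occur in it. By (F3), $a$ and $b$ are d-connected given $S$ in this subgraph. A connecting walk there has at most $e+1$ distinct nodes, so $e\ge D-1$.

Multiply all weights by a complex number $z$. The resulting polynomial $f(z)$ vanishes to order at least $D-1$ at zero. By Assumption 1, $\|(I-z\mathbf B)^{-1}\|\le C$ for $|z|\le\gamma^{-1/2}$, so $|f(z)|\le C$ on this disc. The maximum principle, applied to $f(z)/z^{D-1}$, gives

$$|\rho_{ab\mid S}|\le|f(1)|\le C\gamma^{(D-1)/2}.$$

This is the upper inequality in (1) for large $\kappa$ and $n$. It does not use randomness.

*Lower inequality.* Let $\xi$ have density at most $K$, with $|\xi|\le K$. Let $\phi$ be a nonzero polynomial of degree at most two, and let $\|\phi\|$ be the largest modulus of its coefficients. We claim that

$$E|\phi(\xi)|^{-1/4}\le C\|\phi\|^{-1/4}. \tag{6}$$

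Factor $\phi$ over $\mathbb C$ into a constant and at most two factors of the form $\xi-w$ or $w\xi-1$, with $|w|\le1$. The constant has modulus at least $\|\phi\|/2$. The density bound gives $E|\xi-w|^{-1/2}\le C$ for every complex $w$. A factor $w\xi-1$ has modulus at least $1/2$ if $|w|\le1/(2K)$, and otherwise at least $|\xi-1/w|/(2K)$. The Cauchy–Schwarz inequality now gives (6).

Let $U$ attain $D$, and let $F$ be the set of edges with an endpoint in $U$, so $|F|\le dD$. Condition on all weights outside $F$, and regard $f$ as a polynomial in the weights in $F$.

Setting the weights between $U$ and $V\setminus U$ to zero turns $f$ into a product of two factors. The first is the corresponding minor for $G[U]$, which is a nonzero integer polynomial by (F3) and rescaling. The second is a principal covariance minor for $G[V\setminus U]$, which is a number at least one. So $f$ has a coefficient of modulus at least one, whatever the values of the other weights.

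Apply (6) to the weights in $F$ one at a time, each time retaining the power that leads to this coefficient. Since $D\ge2$, we obtain

$$E|\rho_{ab\mid S}|^{-1/4}\le C_2^{\,D},$$

where $C_2$ depends only on $d,K,\gamma$. For $\kappa\ge4\log C_2$, Markov's inequality gives

$$P\big(|\rho_{ab\mid S}|<n^{-\theta/2}e^{-\kappa D}\big)\le n^{-\theta/8}.$$

A union bound over the queries completes the proof. ∎

### Proof of Theorem 7

Standardize all variables, and let $\lambda(x,y)$ be the total length of the path between $x$ and $y$. In a polytree, $\rho(x,y)^2=e^{-\lambda(x,y)}$ if this path exists and has no collider. Otherwise $\rho(x,y)=0$. The parents of a node are independent, so edge correlations define a model exactly when their squares sum to less than one over the edges into each node. Fix a small $\epsilon>0$. Constants in this proof depend only on $\lambda_0,\lambda_1$.

*Lower bound.* Suppose $|W|\le(2-\epsilon)\Lambda/\log n$. On the path from $v_0$ to $v_L$, mark $v_0,v_1,v_{L-1},v_L$. For each measured node in the same component, also mark the path node nearest to it in the skeleton. List the marks in order as $z_0=t,\ldots,z_s=v_L$. Then $s-1\le|W|+2$, and

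$$\sum_{j=1}^{s-1}\lambda(z_{j-1},z_{j+1})\ge2\Lambda-2\lambda_1 .$$

For large $n$, some $j$ therefore has $\lambda(z_{j-1},z_{j+1})\ge(1+\epsilon/3)\log n$.

Reverse the edges between $t$ and $z_j$. The nodes $v_0,\ldots,v_{L-1}$ originally have one parent each, so $z_j$ is the only new collider. One of the two segments from $z_j$ to its neighboring marks has length at least $\frac12\log n$. Redistribute this length so that the edge at $z_j$ carries at least half of it. Keep all other edge correlations. The squared correlations on the two edges into $z_j$ then sum to at most $n^{-1/4}+e^{-\lambda_0}<1$. We have obtained a polytree model containing $t\to v_1$.

No measured node is attached to the interior of either segment. Hence the conditional law of $X_W$ given the variables at $z_{j-1},z_j,z_{j+1}$ is the same in both models. The correlation matrices of this triple are uniformly nonsingular. They differ only in $\rho(z_{j-1},z_{j+1})$, which has become zero. The Kullback–Leibler divergence per observation is thus at most $Cn^{-1-\epsilon/3}$. The total variation distance between the samples tends to zero, so no procedure meets both requirements.

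*Upper bound.* Choose path nodes $z_0=t$, $z_1=v_1,\ldots,z_{s-1}=v_L$ greedily, with consecutive distances at most $\frac{1-\epsilon}{2}\log n$. Measure these nodes together with $a$ and $b$. The panel has size $(2/(1-\epsilon)+o(1))\Lambda/\log n$.

Consider the following conditions. The first two are imposed for both choices $z_s\in\{a,b\}$.

1. $0<\rho(z_{j-1},z_j)^2\le e^{-\lambda_0/2}$ for $1\le j\le s$.
2. $0<\rho(z_{j-1},z_{j+1})^2\le e^{\lambda_0/4}\rho(z_{j-1},z_j)^2\rho(z_j,z_{j+1})^2$ for $1\le j<s$.
3. $|\rho(a,b)|<|\rho(a,v_L)\rho(b,v_L)|$.

Put $\eta=C\sqrt{\log(L/\delta)/n}=n^{-1/2+o(1)}$. By (2), under any model, all these correlations are estimated to within $\eta$ with probability at least $1-\delta$. Declare $t\nrightarrow v_1$ if every vector of correlations within $\eta$ of the estimates satisfies conditions 1–3.

Under the given model, $\rho(a,b)=0$, and all the other correlations above have modulus at least $n^{-(1-\epsilon)/2}\gg\eta$. The conditions hold with fixed relative margins. So for large $n$ the declaration is made with probability at least $1-\delta$.

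It remains to show that no polytree model containing $t\to v_1$ satisfies conditions 1–3. Suppose one does, and measure lengths in that model. Fix $z_s\in\{a,b\}$. For $0<j<s$, let $c_j$ be the node where the paths between $z_{j-1}$, $z_j$ and $z_{j+1}$ meet. Put $c_0=t$ and $c_s=z_s$. Condition 2 gives

$$2\lambda(z_j,c_j)=\lambda(z_{j-1},z_j)+\lambda(z_j,z_{j+1})-\lambda(z_{j-1},z_{j+1})\le\lambda_0/4 .$$

By condition 1, the path from $z_{j-1}$ to $z_j$ has no collider and has length at least $\lambda_0/2$. So $c_{j-1}$ strictly precedes $c_j$ on it.

Join the segments between consecutive $c_j$. For $0<j<s$, the two edges at $c_j$ are consecutive edges of the collider-free path from $z_{j-1}$ to $z_{j+1}$. The result is therefore a collider-free path from $t$ to $z_s$. It begins with $t\to v_1$, so it is directed.

Thus $t$ is an ancestor of both $a$ and $b$, and the path between them has no collider. The triangle inequality gives

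$$\rho(a,b)^2=e^{-\lambda(a,b)}\ge\rho(a,v_L)^2\rho(b,v_L)^2,$$

which contradicts condition 3. Letting $\epsilon\to0$ completes the proof. ∎
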